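# Slow meeting of Hamiltonian Monte Carlo chains with common momenta on a truncated Gaussian distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbiased Hamiltonian Monte Carlo relies on two chains drawing together when they receive the same momenta. For exact dynamics on smooth, well-conditioned, strongly log-concave targets, short trajectories achieve this at a rate free of the dimension. We show that linear constraints can destroy this property. Our target is the standard Gaussian distribution on $\mathbb R^d$ restricted to a convex cone with $d-1$ facets. It is the augmented posterior of an intercept-only probit model with a standard Gaussian prior and balanced responses. The sampler uses exact dynamics with reflections. For every trajectory length $T\le\pi/2$, two chains started independently from the target stay apart for $n$ iterations, except with probability at most $C(n+1)d^2\exp\{-c(dT)^{1/3}\}$. This remains true when coupled random walk Metropolis–Hastings steps are mixed in with probability at most $1/2$. In contrast, at the recommended length $T=\pi/2$, the Hamiltonian chain is stationary after one iteration from any exchangeable initial distribution, and a different Markovian coupling meets in $O(d^2\log d)$ expected iterations.

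**Keywords**: Coupling, Hamiltonian Monte Carlo, Meeting time, Probit model, Truncated Gaussian distribution.

## 1 Introduction

### 1.1 Coupled Hamiltonian Monte Carlo under constraints

Heng and Jacob (2019) remove the bias of Hamiltonian Monte Carlo by running two chains with common momenta until they meet. The appeal of this coupling in high dimension comes from a contraction property of Hamiltonian flows. If the potential is strongly convex with a Lipschitz gradient, the admissible trajectory lengths and the contraction rate depend only on the two curvature bounds (Mangoubi and Smith, 2017; Bou-Rabee et al., 2020; Chen and Vempala, 2022).

Truncated Gaussian distributions lie outside this theory. In their Appendix B, Heng and Jacob apply their coupling to the sampler of Pakman and Paninski (2014), whose trajectories are computed exactly and reflect off the constraints. In a bivariate example with trajectory length $\pi/2$, the chains agree to machine precision after a few iterations.

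There are good reasons to hope for a theorem behind this experiment, at least on convex sets. The target is then strongly log-concave, and the sampler has no discretization error and no rejections. Moreover, reflected Brownian motions with common noise never move apart in a convex domain; see Cranston and Le Jan (1990).

We show that no polynomial bound on the meeting time holds, even for a standard Gaussian distribution on a polyhedral cone. Our example is the simplest case of probit regression, one of the applications of Pakman and Paninski. For each fixed $T\in(0,\pi/2]$, chains started independently from the target need $\exp\{\Omega(d^{1/3})\}$ iterations to come close. Shortening the trajectory cannot give a polynomial meeting time until $T=O(d^{-1}\log^3d)$, and nearly $d^2$ iterations are then required.

Earlier negative results on couplings have other causes. Papp and Sherlock (2022) show that common random numbers fail for high-dimensional random walk Metropolis chains, because the acceptance decisions disagree. Burdzy et al. (2013) obtain non-convergence of reflected Brownian motions in a non-convex domain. Bou-Rabee et al. (2026) give lower bounds for Markovian couplings of kinetic Langevin dynamics.

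In our example the one-step map is locally a contraction almost everywhere, and the failure comes from its discontinuities. Physicists call such behaviour stable chaos (Politi et al., 1993). The related effect of damage spreading on coupled Markov chains is studied by Bernard et al. (2010). We know of no earlier proof of it for Hamiltonian Monte Carlo. Our starting point is the classical observation that collisions of equal masses only relabel free trajectories (Harris, 1965; Jepsen, 1965).

### 1.2 Notation

The dimension is $d=2m+1\ge3$. Coordinates are indexed by the *labels* $0,\ldots,2m$. Labels $1,\ldots,m$ are *upper* and labels $m+1,\ldots,2m$ are *lower*. We write $\phi$ for the standard Gaussian density, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm TV}$ for total variation distance. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. States are assumed to have distinct coordinates, a property that all our kernels preserve almost surely.

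### 1.3 Meeting times and unbiased estimation

For coupled chains $(X_n,Y_n)_{n\ge0}$, define the relaxed and exact meeting times
$$
\tau_\delta=\inf\{n\ge0:|X_n-Y_n|\le\delta\},\qquad \tau=\tau_0 .
$$
The estimators of Heng and Jacob (2019), which build on Glynn and Rhee (2014) and Jacob et al. (2020), require simulation until the chains meet. A lower bound on the meeting time is therefore a lower bound on the cost of each parallel replicate.

Those estimators give one chain a lead of one iteration. If the chains start independently from the target, the shifted pair is again independent and stationary. We therefore omit the shift.

## 2 Hamiltonian dynamics with reflections

### 2.1 Hamiltonian flow for a probit posterior

Let $\Pi$ be $\mathcal N(0,I_d)$ conditioned on the cone
$$
\mathcal C=\{x\in\mathbb R^d:\ x_i\ge x_0\text{ for upper }i,\quad x_i\le x_0\text{ for lower }i\}.
$$
Put $\beta(x)=-x_0$ and $W_i(x)=x_i-x_0$. Consider the probit model in which $\beta\sim\mathcal N(0,1)$ and the latent variables $W_1,\ldots,W_{2m}$ are independent $\mathcal N(\beta,1)$ given $\beta$ (Albert and Chib, 1993). Then $\Pi$ is its posterior, in whitened coordinates, given that the first $m$ latent variables are positive and the others negative.

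The flow solves $\ddot q=-q$ inside $\mathcal C$ and reflects the velocity specularly at the facets. We write $\Phi_T(x,p)$ for the position at time $T$, starting from position $x$ and momentum $p$. Throughout, $0<T\le\pi/2$.

**Lemma 1.** *For almost every $p$, the coordinates of $\Phi_t(x,p)$, $0\le t\le T$, are a rearrangement of the free curves $x_i\cos t+p_i\sin t$. Label $0$ follows their median, and the upper labels occupy the $m$ highest curves. An upper label changes curve only when its curve drops out of the $m$ highest. It then passes to the curve that enters. The symmetric statement holds for lower labels.*

### 2.2 Coupled dynamics

By Lemma 1, the derivative of $x\mapsto\Phi_T(x,p)$ is almost everywhere $\cos T$ times a permutation matrix. Infinitesimal differences thus contract exactly as they do without constraints. However, the permutation can jump.

**Example 1.** Take $d=5$, $T=\pi/2$, $(x_0,x_1,x_2)=(0,1,2+a)$ and $(p_0,p_1,p_2)=(2,1,0)$. Give the lower labels negative positions and momenta. For small $a>0$, label $0$ collides with label $1$ and then with label $2$, and these three coordinates end at $(0,2,1)$. For small $a<0$, it collides only with label $2$, and they end at $(0,1,2)$.

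The question is whether such jumps recur often enough to defeat the contraction.

## 3 Coupled Hamiltonian Monte Carlo

### 3.1 Marginal kernel

Let $K_T(x,\cdot)$ be the law of $\Phi_T(x,P)$ with $P\sim\mathcal N(0,I_d)$. This kernel is reversible for $\Pi$. Call a distribution on $\mathcal C$ *exchangeable* if it is invariant under permutations of the upper labels and under permutations of the lower labels.

**Proposition 1.** *If $X_0\sim\Pi_0$ and $\Pi_0$ is exchangeable, then for $n\ge1$,*
$$
\|\Pi_0K_T^n-\Pi\|_{\rm TV}\le \frac{\cos^nT}{(1-\cos^{2n}T)^{1/2}}\,\big(E|X_0|+d^{1/2}\big).
$$
*Moreover, $\Pi_0K_{\pi/2}=\Pi$ for every exchangeable $\Pi_0$.*

### 3.2 Lower bounds on meeting times

Let $\bar K_T$ move both chains with the same momentum. Let $K_\sigma$ be the random walk Metropolis–Hastings kernel for $\Pi$ with proposal covariance $\sigma^2I_d$. Let $\bar K_\sigma$ be any Markovian coupling of $K_\sigma$ with itself that keeps equal states equal. As in Heng and Jacob (2019), we consider the mixture
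$$
\bar K=(1-\gamma)\bar K_T+\gamma\bar K_\sigma. \tag{1}
$$
The case $\gamma=0$ is the coupling in their truncated Gaussian experiment.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $d\ge3$ be odd, $T\in(0,\pi/2]$, $\gamma\in[0,1/2]$ and $\sigma>0$. Draw $X_0,Y_0$ independently from $\Pi$ and evolve them by (1). Set*
$$
D_j=\#\{i:|W_i(X_j)-W_i(Y_j)|\ge T\}.
$$
*Then, for every $n\ge0$,*
$$
\mathrm{pr}\Big(\min_{0\le j\le n}D_j<c\,dT\Big)\le C(n+1)d^2\exp\{-c(dT)^{1/3}\}. \tag{2}
$$
*The same bound holds for $\mathrm{pr}(\tau_\delta\le n)$ whenever $0\le\delta\le T/2$.*

For fixed $T$, a positive fraction of the latent variables therefore differ by a constant at every one of $\exp\{\Omega(d^{1/3})\}$ iterations, with high probability. If the independent initial states instead have densities at most $M$ with respect to $\Pi$, the bound is multiplied by $M^2$.

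The proof shows that disagreement reproduces itself. Take a label whose positions in the two chains are very different. Its curve crosses the median at different times in the two chains. A small change in its momentum shifts the median of the first chain by one rank during a short time window. This redirects many other labels that reach the median in that window, while their destinations in the second chain are unchanged. We apply this argument independently in order $(dT)^{1/3}$ windows.

The next result shows that very short trajectories do not help, and that the failure affects the parameter of interest.

**Theorem 2.** *Consider the setting of Theorem 1.*

*(i) As $d\to\infty$, $\mathrm{pr}(\tau\le d^2/\log^7d)\to0$, uniformly over $T\in(0,\pi/2]$, $\gamma\in[0,1/2]$, $\sigma>0$ and $\bar K_\sigma$.*

*(ii) Fix $T\in(0,\pi/2)$ and let $\gamma=0$. There is $c_T>0$ such that, for all large $d$ and all $1\le n\le\exp(c_Td^{1/3})$,*
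$$
\mathrm{pr}\{|\beta(X_n)-\beta(Y_n)|\ge d^{-1/2}\}\ge c_T .
$$

The scale $d^{-1/2}$ is that of the posterior standard deviation of $\beta$.

## 4 An alternative coupling

Proposition 1 leaves open the possibility that the chain forgets its labelling so slowly that no coupling can succeed. At the recommended trajectory length, this is not the case.

**Proposition 2.** *There is a Markovian coupling of $K_{\pi/2}$ with itself, keeping equal states equal, for which $E(\tau)\le1+2d^2\log d$ from every pair of initial states.*

The construction is as follows. After one step with common momenta, the states satisfy $y_l=x_{g(l)}$ for a permutation $g$ that preserves the upper labels and the lower labels. Draw the momentum $p$ of the first chain and form $\hat p$ by the following rule.

- Suppose that $g$ moves some upper label. If the two largest entries of $p$ have indices $\{i,g(i)\}$ for an upper label $i$, exchange these two entries.
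- Once $g$ fixes all upper labels, apply the same rule to the lower labels and the two smallest entries.
- In every other case, put $\hat p=p$.

The second chain receives the momentum $(\hat p_{g(l)})_l$.

## 5 Discussion

The dimension-free contraction that motivates unbiased Hamiltonian Monte Carlo does not extend from smooth convex potentials to convex constraints. Diagnostics based on infinitesimal perturbations cannot detect the problem, since they report the contraction factor $\cos T$ in every dimension.

We do not claim that the exponent $1/3$ is optimal. For $T=\pi/2$ and $\gamma=0$, a momentum in $\mathcal C$ causes no reflection and makes the chains meet. Hence $E(\tau)\le d!/(m!)^2\le d2^d$, and $\log E(\tau)$ lies between $cd^{1/3}$ and $Cd$ for large $d$. In this same case the two intercepts coincide after one step, which is why Theorem 2(ii) excludes $T=\pi/2$.

Our proofs, and the remedy of Section 4, use the fact that reflections exchange coordinates. We have not treated probit models with covariates, other prior variances, or trajectories longer than $\pi/2$.

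## A Intermediate results

### A.1 The flow and the upper bounds

*Proof of Lemma 1.* Reflection in the facet $x_i=x_0$ exchanges the velocities of labels $i$ and $0$ at a moment when their positions agree. The unordered collection of positions and velocities therefore evolves freely. Two free curves cross at most once in $[0,T]$, and almost surely no three meet. The constraints force label $0$ to be the median, and each collision exchanges its curve with that of the colliding label. ∎

*Proof of Proposition 1.* Let $Z_0=X_0$ and $Z_{n+1}=Z_n\cos T+P_{n+1}\sin T$, with independent standard Gaussian $P_n$. By Lemma 1 and exchangeability of the momenta, the sorted versions of $Z_n$ and $X_n$ have the same law.

Consider the operation that gives label $0$ to the median of a vector, and assigns upper and lower labels uniformly to the entries above and below it. The flow commutes with relabelling within each group, so $X_n$ is exchangeable. The operation therefore sends the law of $Z_n$ to that of $X_n$, and it sends $\mathcal N(0,I_d)$ to $\Pi$.

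It remains to compare $Z_n$ with the same recursion started from $\mathcal N(0,I_d)$. The bound follows from $\|\mathcal N(a,v^2I_d)-\mathcal N(a',v^2I_d)\|_{\rm TV}\le|a-a'|/v$. For $T=\pi/2$, $Z_1$ is standard Gaussian. ∎

*Proof of Proposition 2.* Given $g$, the map $p\mapsto\hat p$ is a measure-preserving involution, so the marginals are correct. If $\hat p=p$, the new states are related by the same $g$.

Suppose that the two largest momenta belong to the upper labels $i$ and $g(i)$. Their curves can be overtaken only by each other, so both remain among the $m$ highest. They take part in no collision and do not affect the other collisions. Each ends at the value of its momentum. Exchanging the two momenta thus exchanges just these two final coordinates.

It follows that $g$ is replaced by $(i\ \ g(i))\circ g$, which fixes $i$ and all earlier fixed points. With $r$ upper labels unfixed, there are at least $r/2$ pairs $\{i,g(i)\}$, so progress has probability at least $r/d^2$. The expected time to fix all upper labels is at most $\sum_{r=2}^md^2/r\le d^2\log d$. The lower labels are treated in the same way. ∎

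### A.2 Rescaling and typical states

Put
$$
S=\sin T,\qquad \kappa=\cos T,\qquad N=dS,\qquad \eta=N^{-1/3}.
$$
We may assume that $N$ exceeds a large absolute constant, since otherwise (2) holds by enlarging $C$. For a state $x$ and momentum $p$, define rescaled coordinates and lines by
$$
z_i=(x_i-x_0)/S,\qquad \ell_i(s)=z_i+p_is,\qquad 0\le s<1/\kappa .
$$
With $s=\tan t/S$, we have $x_i\cos t+p_i\sin t=\{x_0+S\ell_i(s)\}\cos t$. The rule of Lemma 1 can therefore be applied to these lines. Note that $1\le1/\kappa\le\infty$. For the second state $y$ we write $\tilde z_i$ and $\tilde\ell_i$.

We use the following absolute constants, in this order. Let $\psi(a)=\phi(a+1)/12$, and set
$$
\lambda=\frac{200}{\psi(1)\phi(8)},\qquad \epsilon=\frac1{30\lambda}.
$$
A large $V\ge50$ is fixed in the proof of Lemma 5. Then set
$$
b=\frac{\psi(2V)}2,\qquad \rho=\frac b{16V},\qquad \Gamma=\frac{30V}\rho,\qquad \Lambda=\frac{9\Gamma}\rho .
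$$
Next comes a small $\theta\in(0,1)$, whose required size depends only on the preceding constants. Last comes a large $B\ge10\Lambda$, depending on $\theta$.

Call a state *regular* if:

- **(R1)** $\sum_i\exp(-z_i^2/2)\le2N$;
- **(R2)** for $a\in\{1,2V,2\Lambda\}$, each of $[a/2,a]$ and $[-a,-a/2]$ contains at least $\psi(a)N$ of the $z_i$;
- **(R3)** at most $bN$ of the $z_i$ lie in $(0,b)$;
- **(R4)** if $T>\pi/4$, fewer than $\theta N$ of the $z_i$ exceed $B$.

**Lemma 2.** *A state drawn from $\Pi$ is regular except with probability $Ce^{-cN}$. A random walk proposal from such a draw lies in $\mathcal C$ with probability at most $C\exp\{-cd\min(\sigma,1)\}$.*

*Proof.* Under $\Pi$, $x_0$ is distributed as the median of $d$ independent standard Gaussians. Thus $|x_0|\le1/10$ except with probability $2e^{-cd}$. Given such an $x_0$, the other $z_i$ are independent. On the appropriate half-line, their densities lie between $S\phi(|z|+1)$ and $S$.

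The means in (R1), (R2) and (R3) are consequently at most $1+1.3N$, at least $2\psi(a)N$, and at most $bN/2$. For $T>\pi/4$, Gaussian tails allow us to choose $B$ so that the mean in (R4) is at most $\theta N/2$. Chernoff bounds give the first claim.

For the second, condition also on the proposed increment of coordinate $0$. If it is nonnegative, every proposed upper coordinate must be at least $x_0$. These requirements fail independently, each with probability at least $c\min(\sigma,1)$. If the increment is negative, use the lower coordinates. ∎

Let $\mu(t)$ be the median of the free curves, and let $\mathcal S(x)$ be the event
$$
|\mu(t)-\mu(0)\cos t|\le\eta S\qquad(0\le t\le T).
$$
On this event, the median of the lines lies in the *strip* $\{(s,h):|h|\le\eta(1+s)\}$. Also, if a label ends on line $e$, its new rescaled coordinate $z'$ satisfies
$$
|z'-\kappa z_e-p_e|\le\eta. \tag{3}
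$$

**Lemma 3.** *If $x\sim\Pi$ and $p\sim\mathcal N(0,I_d)$ are independent, then $\mathcal S(x)$ fails with probability at most $Cd^2\exp(-cN^{1/3})$.*

*Proof.* The event does not depend on the labelling, so we may take the pairs $(x_i,p_i)$ to be independent standard Gaussian vectors. We have $|\mu(0)|\le\eta/2$ except with probability $2\exp(-c\eta^2d)$. Since $1-\cos t\le S$, it suffices to show that $|\mu(t)-\mu(0)|\le\eta S/2$.

Divide $[0,T]$ into $O(1/\eta)$ intervals of length at most $\eta S/10$. Suppose that $\mu(t)>\mu(0)+\eta S/2$ at some time in one such interval $J$. Let $h$ be the least multiple of $\eta S/4$ with $h\ge\mu(0)$, and put $h'=h+\eta S/4$. At most $m$ curves start above $h$, and at least $m+1$ exceed $h'$ at time $t$. Hence $\sum_i\xi_i>0$, where
$$
\xi_i=\mathbb I\Big\{\max_{t\in J}(x_i\cos t+p_i\sin t)>h'\Big\}-\mathbb I(x_i>h).
$$

By rotation invariance, a curve meets a given height during an interval of length $a$ with probability at most $a/\pi$. For fixed $J$ and fixed $h,h'\in[-1,1]$, it follows that
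$$
E\xi_i\le-\phi(1)\eta S/4+\eta S/(10\pi)\le-\eta S/40,\qquad E\xi_i^2\le CS .
$$
Bernstein's inequality gives $\mathrm{pr}(\sum_i\xi_i>0)\le\exp(-c\eta^2N)$. There are at most $Cd^2$ pairs $(h,J)$. Downward deviations are symmetric. ∎

### A.3 Crossings that determine the destination of a label

Write $t_i=-z_i/p_i$ for the zero of line $i$. Let $r_i(s)$, its *rank*, be the number of lines strictly above it at time $s$. Call line $i$ *admissible* if
$$
z_i\in[V,2V],\qquad I_i:=[t_i-12\eta,t_i+12\eta]\subset[1/4,1/2].
$$
Its slope then lies in $[-8V,-2V]$, and $|\ell_i|\le96V\eta\le1$ on $I_i$.

Call line $j$ *slow* if $|z_j|\le1$, and *fast* if $|z_j|\ge V/5$. For $A\in\{V,\Lambda\}$, say that it has *class $A$* if $z_j\in[-2A,-A]$. A line crossing an admissible line $i$ at time $s\in I_i$ has slope $p_j=\{\ell_i(s)-z_j\}/s$. For such a line:

- if it is slow, then $|p_j|\le8$;
- if $|p_j|\ge V$, then it is fast, and $z_j$ and $p_j$ have opposite signs;
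- if it has class $V$ or $\Lambda$, then $2|z_j|-2\le p_j\le4|z_j|+4$.

A time $s\in[t_i-\eta,t_i+\eta]$ is *good* for line $i$ if, for all $0<u\le10\eta$:

- **(a)** at least $\lfloor\epsilon Nu\rfloor$ slow lines cross line $i$ in $(s-u/10,s)$;
- **(b)** at most $\epsilon Nu$ fast lines with $z_j>0$ cross it in $[s-u,s)$;
- **(c)** at most $\epsilon Nu$ fast lines with $z_j<0$ cross it in $(s,s+u]$.

A *clean crossing of class $A$* is a crossing of line $i$ by a line of class $A$ at a good time.

**Lemma 4.** *Distinct clean crossings of an admissible line $i$ have distinct values of $r_i(s-)$. If $\mathcal S(x)$ holds and a clean crossing of class $A$ has $r_i(s-)=m-1$, then the new rescaled coordinate of label $i$ lies in $[A/2,9A]$.*

*Proof.* A slow crossing increases $r_i$ by one. A crossing that decreases $r_i$ is made by a line of slope below $-2V$, which is fast with $z_j>0$. Conditions (a) and (b) therefore give
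$$
r_i(s-u)\le r_i(s-)\qquad(0<u\le10\eta). \tag{4}
$$
Each clean crossing increases the rank by one, so (4) proves the first claim.

Now suppose that $r_i(s-)=m-1$. By (4), line $i$ is among the $m$ highest on $[s-10\eta,s)$. At earlier times it is above the strip. It therefore carries label $i$ until time $s$, when the label passes to the crossing line $e$.

Let $0<u\le10\eta$. A slow line $j$ that crossed line $i$ at time $s-a$ is overtaken by line $e$ at time
$$
s+a\,\frac{p_j-p_i}{p_e-p_j}\le s+a\,\frac{8+8V}{2V-10}\le s+10a .
$$
By (a), line $e$ overtakes at least $\lfloor\epsilon Nu\rfloor$ lines during $(s,s+u]$. Any line that overtakes $e$ in this period has slope above $V$ and must first cross line $i$ in $(s,s+u]$. By (c), there are at most $\lfloor\epsilon Nu\rfloor$ such lines. Thus $e$ stays among the $m$ highest until time $s+10\eta$.

Since $\ell_e(s)\ge-8V\eta$ and $p_e\ge V$, line $e$ is above the strip from that time onwards. Label $i$ therefore ends on line $e$. By (3), its new coordinate lies in $[A-3,8A+5]\subset[A/2,9A]$. ∎

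Given an integer $1\le H\le N^{1/3}$, divide time into *cells* of length $\lambda/N$, with $t_i$ as a grid point. Group consecutive cells into *blocks* of $H$ cells. A block has length $L=\lambda H/N\le\eta/2$.

**Lemma 5.** *There are constants $C_1,c_2>0$, not depending on $\theta$, $B$ or $H$, such that the following holds for any regular $x$, except with probability $Cd^2e^{-cH}$ over $p$. For every admissible line $i$, each block inside $[t_i-\eta,t_i+\eta]$ contains at most $C_1H$ crossings of line $i$, and at least $c_2H$ clean crossings of each class.*

*Proof.* Condition on $p_i$, with line $i$ admissible. The times at which the other lines cross it are independent. On $I_i$ they have densities
$$
f_j(s)=\frac{|z_i-z_j|}{s^2}\,\phi\Big\{\frac{\ell_i(s)-z_j}s\Big\}.
$$
We have $f_j\ge\phi(8)$ for slow lines, and $f_j\ge\phi(8\Lambda+4)$ for lines of either class. For all lines, $f_j\le C_0V\exp(-z_j^2)$, where $C_0$ does not depend on $V$.

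By (R1), the densities of the fast lines sum to at most $2C_0V\exp(-V^2/50)N$. Fix $V$ so large that this is at most $\epsilon N/200$.

Call a cell *empty* if it contains no slow crossing. By (R2) and the choice of $\lambda$, any $k$ given cells in $I_i$ are all empty with probability at most $e^{-200k}$. A union bound over subsets of a block, together with Chernoff bounds, gives the following event, except with probability $Cde^{-cH}$:

> $(\ast)$ Every block inside $I_i$ has at most $H/100$ empty cells, at most $\epsilon NL/100$ fast crossings, and at most $C_1H$ crossings in total.

*Most times are good.* Assume $(\ast)$, and fix a block $Q\subset[t_i-\eta,t_i+\eta]$. If (b) or (c) fails at $s\in Q$, then $s$ lies in a closed interval with more than $\epsilon N$ fast crossings per unit length.

Suppose that (a) fails with $k=\lfloor\epsilon Nu\rfloor\ge1$. Since $u/10\ge3k\lambda/N$, more than $k$ of the $2k$ cells preceding the cell of $s$ are empty. Then $s$ lies in a closed interval of which more than a third is covered by empty cells.

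By $(\ast)$, an interval of either kind is shorter than $L$, so it lies within $Q$ and its two neighbours. We use the one-dimensional Hardy–Littlewood inequality: for a measure of total mass $M$, the union of the intervals with mass per unit length above $a$ has length at most $2M/a$. The times in $Q$ that are not good thus have total length at most $6L/100+18L/100<L/2$.

*Many crossings occur at good times.* Condition on the momenta of all lines outside the two classes. Reveal the crossings of the remaining lines backwards in time, starting from the last block inside $I_i$. These lines enter the definition of a good time only through (c), which concerns strictly later crossings. Goodness is therefore predictable in reversed time.

On $(\ast)$, only $O(\eta N)$ lines are revealed. By (R2), at least $\psi(2\Lambda)N/2$ lines of each class remain unseen throughout. Each has hazard rate at least $\phi(8\Lambda+4)$.

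Let $G$ count the clean crossings of a given class in $Q$, and let $\hat G$ be the total of its compensator. On $(\ast)$ we have $\hat G\ge2c_2H$, where $c_2=\lambda\psi(2\Lambda)\phi(8\Lambda+4)/8$. The exponential supermartingale of a counting process gives
$$
E\exp\{-G+(1-e^{-1})\hat G\}\le1 .
$$
Hence $\mathrm{pr}(G<c_2H,\ \hat G\ge2c_2H)\le e^{-c_2H/4}$. A union bound over lines, blocks and classes completes the proof. ∎

### A.4 Disagreement reproduces itself

Call an upper label $i$ *split* for $(x,y)$ if
$$
z_i\in[\Lambda/2,9\Lambda],\ \ \tilde z_i\le2\Gamma,\qquad\text{or}\qquad z_i\in[V/2,9V],\ \ \tilde z_i\ge\Gamma/2. \tag{5}
$$
Call the pair *separated* if $(x,y)$ or $(y,x)$ has at least $3\theta N$ split labels.

**Proposition 3.** *Let $\theta$ be small enough. Suppose that $x$ and $y$ are regular, and that each of their rescaled coordinates is within $1$ of the corresponding coordinate of a separated pair. For $p\sim\mathcal N(0,I_d)$, the pair $\{\Phi_T(x,p),\Phi_T(y,p)\}$ is separated except with probability at most*
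$$
3\,\mathrm{pr}\{\mathcal S(x)^c\cup\mathcal S(y)^c\}+Cd^2\exp(-cN^{1/3}).
$$

*Proof.* **Step 1: lines that the second chain ignores after time $\rho$.** Order the states so that the nearby separated pair has $3\theta N$ split labels. At $(x,y)$, each of these labels belongs to one of three groups:

1. $1\le z_j\le B$ and $\tilde z_j\le\rho z_j$;
2. $1\le\tilde z_j\le B$ and $z_j\le\rho\tilde z_j$;
3. $1\le z_j\le10V$ and $\tilde z_j>B$.

Indeed, the first case of (5) gives $\tilde z_j\le3\Gamma=\rho\Lambda/3\le\rho z_j$. The second gives $z_j\le10V=\rho\Gamma/3\le\rho\tilde z_j$.

Some group $J$ has at least $\theta N$ members. By (R4), it can be the third only if $T\le\pi/4$. If it is the second, exchange $x$ and $y$, which turns it into the first.

Let $j\in J$ and $t_j\in[1/4,1/2]$, so that $-4z_j\le p_j\le-2z_j$. In the first group, $\tilde\ell_j(s)\le z_j(\rho-2s)\le-s$ for $s\ge\rho$. In the third, $\tilde\ell_j(s)\ge B-40\sqrt2\,V>1$ for all $s<1/\kappa\le\sqrt2$. In either case,
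$$
\tilde\ell_j\text{ stays outside the strip on }[\rho,1/\kappa),\text{ on a side that depends only on the group.} \tag{6}
$$

**Step 2: windows, switches and tracers.** Put $w=100V\eta$. Place $K=\lfloor1/(20w)\rfloor$ consecutive windows of length $5w$ in $[1/4,1/2]$, and divide each into fifths.

For $j\in J$, the density of $t_j$ on $[1/4,1/2]$ is at least $\phi(4B)$. For each window, choose two intervals of values of $p_j$, each of Gaussian measure $\phi(4B)w$. The *early* interval places $t_j$ in the first fifth of the window, and the *late* interval places it in the last fifth. Call $j$ a *candidate* for the window if $p_j$ lies in one of them. Set
$$
H=\big\lfloor\{\theta\phi(4B)\}^{1/2}N^{1/3}\big\rfloor .
$$
The $H^2$ candidates with smallest indices are the *switches* of the window.

By (R2) and (R3), at least $bN$ labels satisfy $z_i\in[V,2V]$ and $\tilde z_i\ge b$. For each of them, $t_i$ falls in the middle fifth of a given window with probability at least $\phi(8V)w$. Put $c_1=b\phi(8V)/2$ and $\nu=\lceil c_1wN\rceil$. The first $\nu$ such labels whose zero falls there are the *tracers* of the window. Their lines are admissible, and no tracer is a switch.

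Since $wN\ge N^{2/3}$, Chernoff bounds show that every window has enough switches and tracers, except with probability $Cd\exp(-cN^{2/3})$. Let $\mathcal E$ be the intersection of this event, the event of Lemma 5, $\mathcal S(x)$ and $\mathcal S(y)$.

Let $\mathcal G$ be generated by the candidate sets and the momenta of all lines other than switches. The event that there are enough switches and tracers is $\mathcal G$-measurable. On it, conditionally on $\mathcal G$, the switches are independently early or late with equal probabilities. The numbers $U_1,\ldots,U_K$ of late switches in the windows are thus independent $\mathrm{Binomial}(H^2,1/2)$ variables.

**Step 3: destinations in the second chain are determined by $\mathcal G$.** For a tracer $i$ and $s\le\rho$, we have $\tilde\ell_i(s)\ge b-8V\rho=b/2$. On $\mathcal S(y)$, label $i$ is therefore still on its own line at time $\rho$.

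By (6), the switches take part in no later collision of the second chain. We can follow label $i$ from time $\rho$ with all switch lines replaced by $-\infty$ for the first group, or by $+\infty$ for the third. This procedure is $\mathcal G$-measurable; give it an arbitrary output if it is undefined. By (3), it yields a $\mathcal G$-measurable number $\hat z_i$ that, on $\mathcal E$, is within $\eta$ of the new rescaled coordinate of label $i$ in the second chain.

Put $A_i=\Lambda$ if $\hat z_i\le\Gamma$, and $A_i=V$ otherwise. On $\mathcal E$, label $i$ will be split if its new coordinate in the first chain lies in $[A_i/2,9A_i]$.

**Step 4: destinations in the first chain remain random.** Let $i$ be a tracer of window $k$, and let $s\in I_i$. Every switch $j$, from any window, has $|s-t_j|\ge w/2$ and slope at most $-2$. Hence $|\ell_j(s)|\ge w>|\ell_i(s)|$.

No switch crosses line $i$ during $I_i$, and a switch is above line $i$ exactly when its zero is still to come. The crossings of line $i$ in $I_i$, and whether they are clean, are therefore $\mathcal G$-measurable. Moreover,
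$$
r_i(s)=R_i(s)+U_k\qquad(s\in I_i)
$$
for a $\mathcal G$-measurable function $R_i$. Define the $\mathcal G$-measurable set
$$
O_i=\{m-1-R_i(s-):\ s\text{ is the time of a clean crossing of class }A_i\}.
$$
By Lemma 4 and Step 3, label $i$ is split after the transition whenever $\mathcal E$ holds and $U_k\in O_i$.

Suppose that $\mathrm{pr}(\mathcal E\mid\mathcal G)\ge1/2$. By Chebyshev's inequality, $|U_k-H^2/2|\le H$ with conditional probability at least $3/4$. Hence some realization of the switch momenta satisfies both this inequality and $\mathcal E$.

In that realization, line $i$ is above the strip at time $t_i-\eta/2$ and below it at time $t_i+\eta/2$. Its rank equals $m$ at some intermediate time. The block containing that time has at most $C_1H$ crossings, and at least $c_2H$ clean crossings of class $A_i$. By the first claim of Lemma 4, $O_i$ contains at least $c_2H$ distinct integers within $(C_1+2)H$ of $H^2/2$.

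This conclusion concerns only $O_i$, so it does not depend on the realization chosen. By Stirling's formula, $U_k$ takes each of these values with probability at least $c/H$, where $c$ depends only on $C_1$. Thus
$$
\mathrm{pr}(U_k\in O_i\mid\mathcal G)\ge c_3,
$$
with $c_3>0$ depending only on $C_1$ and $c_2$.

**Step 5: summing over windows.** Let $F_k$ be the number of tracers $i$ of window $k$ with $U_k\in O_i$. On the event $\{\mathrm{pr}(\mathcal E\mid\mathcal G)\ge1/2\}$, the $F_k$ are conditionally independent, lie in $[0,\nu]$, and have conditional means at least $c_3\nu$. Hoeffding's inequality gives
$$
\sum_kF_k\ge c_3\nu K/2\ge c_1c_3N/80,
$$
except with conditional probability $\exp(-c_3^2K/2)$.

The constants $c_1$ and $c_3$ do not depend on $\theta$ or $B$. We may therefore require $\theta\le c_1c_3/240$, which makes the new pair separated on $\mathcal E$.

By Markov's inequality, the event $\{\mathrm{pr}(\mathcal E\mid\mathcal G)<1/2\}$ has probability at most $2\,\mathrm{pr}(\mathcal E^c)$. The total failure probability is at most $3\,\mathrm{pr}(\mathcal E^c)+\exp(-c_3^2K/2)$. Both $H$ and $K$ are at least $cN^{1/3}$, and the result follows. ∎

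## B Proofs of Theorems 1 and 2

*Proof of Theorem 1.* First consider the initial pair. Condition on $Y_0$ and on coordinate $0$ of $X_0$, assumed to lie in $[-1/10,1/10]$. The upper labels are then split independently, each with probability at least $S\phi(2\Lambda+1)$. Require also that $\theta\le\phi(2\Lambda+1)/18$. A Chernoff bound shows that the initial pair is separated except with probability $Ce^{-cN}$.

Since $\gamma\le1/2$, the first $n$ iterations contain no run of more than $N^{1/3}$ random walk steps, except with probability $n2^{-N^{1/3}}$. Condition on the sequence of kernel choices. Each chain remains marginally stationary, so Lemma 2 applies at every iteration.

A random walk step changes every coordinate by at most $N^{1/2}/d$, except with probability $Cd\exp(-cN^{1/3})$. If $\sigma\le N^{1/3}/d$, this follows from Gaussian tails. If $\sigma>N^{1/3}/d$, it follows from the bound on feasible proposals in Lemma 2. Both statements concern one chain at a time, so they hold for any $\bar K_\sigma$. A whole run then changes each rescaled coordinate by at most $2N^{-1/6}\le1$.

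At a Hamiltonian step, average the bound of Proposition 3 over the current pair and apply Lemma 3. The probability that the hypotheses of the proposition hold but its conclusion fails is at most $Cd^2\exp(-cN^{1/3})$.

Take a union bound over all these exceptional events up to iteration $n$. Outside them, induction shows that the pair is separated after each Hamiltonian step. At every iteration, its rescaled coordinates are within $1$ of those of a separated pair.

By (5), at least $3\theta N$ labels then have $|z_i-\tilde z_i|\ge2$. Their latent variables differ by at least $2S\ge T$. Since $N\ge2dT/\pi$, this proves (2). Finally, $D_j\ge1$ implies $|X_j-Y_j|\ge T/\sqrt2$, which gives the statement about $\tau_\delta$. ∎

*Proof of Theorem 2.* (i) If $T\ge C'd^{-1}\log^3d$ for a sufficiently large absolute constant $C'$, the claim follows from Theorem 1.

Otherwise consider $f(x)=d^{-1/2}\sum_ix_i$, which is standard Gaussian under $\Pi$. By Lemma 1, its stationary mean squared increment under $K_T$ is $2(1-\cos T)\le T^2$.

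Under $K_\sigma$, the mean squared increment is at most $Cd^{-2}$. Indeed, for $\sigma\le1$, the Cauchy–Schwarz inequality and Lemma 2 bound it by $C\sigma^2e^{-cd\sigma}$. For $\sigma>1$, stationarity bounds the fourth moment of the increment by a constant, and the same argument gives $Ce^{-cd}$.

The marginal mixture is reversible. The spectral theorem and the inequality $1-u^n\le n(1-u)$ on $[-1,1]$ give
$$
E\{f(X_n)-f(X_0)\}^2\le n(T^2+Cd^{-2}).
$$
For $n=\lfloor d^2/\log^7d\rfloor$, this tends to zero uniformly, and the same holds for the second chain. On $\{\tau\le n\}$ we have $f(X_n)=f(Y_n)$, whereas $f(X_0)-f(Y_0)\sim\mathcal N(0,2)$. Hence $\mathrm{pr}(\tau\le n)\to0$.

(ii) In this part, constants may depend on $T$. Let $(x,y)$ be the pair at iteration $n-1$. With probability tending to one, the following all hold: $D_{n-1}\ge cd$; $|x_0|,|y_0|\le T/4$; and $|x|^2,|y|^2\le2d$. At least $cd$ labels then satisfy
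$$
|x_i-y_i|\ge T/2,\qquad |x_i|,|y_i|\le C. \tag{7}
$$

Condition on such a pair. Choose $h$ so that $\sum_i\mathrm{pr}(\kappa x_i+Sp_i>h)=m$. The bound on $|x|$ implies $|h|\le C$. Let $N_Y=\#\{i:\kappa y_i+Sp_i>h\}$. Put $h'=h+d^{-1/2}$ if $E(N_Y)\le m$, and $h'=h-d^{-1/2}$ otherwise. Let $N_X=\#\{i:\kappa x_i+Sp_i>h'\}$, so that $|E(N_X)-m|\le Cd^{1/2}$.

The vector $(N_X,N_Y)$ is a sum of independent bounded vectors. Because $\kappa>0$, the summand of each label in (7) takes three non-collinear values, with probabilities bounded below for large $d$. The covariance matrix of the sum thus lies between $cdI_2$ and $CdI_2$.

The bivariate central limit theorem now gives probability at least $c$ to $\{N_X>m,\ N_Y\le m\}$ in the first case, and to $\{N_X\le m,\ N_Y>m\}$ in the second. On either event, the two medians differ by at least $|h-h'|=d^{-1/2}$. By Lemma 1, these medians are $-\beta(X_n)$ and $-\beta(Y_n)$. ∎
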